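# On the number of labels needed for prediction-powered quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far predicted outcomes can replace labels in quantile regression with many covariates. We obtain the minimax error for a single coefficient in terms of the labeled and unlabeled sample sizes $n$ and $N$, the dimension $p$, the smoothness of the conditional density, and the probability $\delta$ that an outcome and its prediction fall on opposite sides of a threshold. No sparsity is assumed, the linear model may be misspecified, and $p$ may be arbitrarily larger than $n$. Our upper and lower bounds always agree up to a power of $\log N$. They agree up to constants when $p$ is polynomially larger than $n\delta$ and unlabeled data are plentiful. As the required accuracy passes explicit powers of $\delta$, the number of labels needed climbs through the orders $1,p^{1/2},p^{2/3},\dots$ before approaching $p$. For Lipschitz densities and $\delta$ a power of $n$, root-$n$ estimation with $p=n$ is possible exactly when $\delta=O(n^{-1/4})$, and it is possible in every dimension exactly when $\delta=O(n^{-1/3})$.

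## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often wanted when the outcome $Y$ is expensive to measure but a prediction $\hat Y$ is available for many more units. Prediction-powered inference (Angelopoulos et al., 2023), whose roots include Robins, Rotnitzky and Zhao (1994) and Chen and Chen (2000), combines the two kinds of data.

Takeishi, Ding and He (2026) developed this approach for quantile regression using convolution smoothing (Fernandes, Guerre and Horta, 2021; He et al., 2023). Allowing for misspecification, they proved asymptotic normality of a score-debiasing (SD) estimator and of a predict-then-debias (PTD) estimator; see also Kluger et al. (2025). Yu, Shan and Wang (2026) treat several predictions at once. These results keep the dimension fixed and show that predictions reduce an asymptotic variance.

We ask how many labels are needed when the dimension is large. For least squares the answer is simple. If the law of $(X,\hat Y)$ is known, debiasing the score gives an unbiased estimator of each coefficient, with a variance that need not grow with $p$. In quantile regression the Hessian involves the conditional density of $Y$, which unlabeled data do not reveal. It is then unclear whether predictions can make up for having fewer labels than covariates.

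Most theory for growing dimension without sparsity concerns $p<n$. The normal approximation of He et al. (2023) requires $p^{8/3}=o(n)$. For smooth estimating equations, Lin et al. (2024) reach $p^{3/2}\ll n$ with the jackknife, and Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) go further with Taylor corrections of high order. Closest to our regime are Kong and Valiant (2018), who estimate explained variance from $o(p)$ samples, and Chen, Liu and Mukherjee (2024), who study generalized linear models with $p$ proportional to $n$. Neither involves predictions or an unknown conditional density.

We answer the question for every degree of smoothness $s\ge1$. Under the Lipschitz density conditions of Takeishi, Ding and He (2026), and with $N\ge\max(n/\delta,p/\delta^2)$, the minimax error for one coefficient is

$$
\sqrt{\delta/n}+\begin{cases}
\delta p/n, & p\le n\delta,\\
\delta^2+\delta p^{1/4}n^{-1/2}, & n\delta\le p\le (n\delta)^2,\\
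\delta^{3/2}, & p\ge (n\delta)^2,
\end{cases}\tag{1.1}
$$

up to a logarithmic factor on the terms $\delta p/n$ and $\delta^2$. The first line has a form familiar from the estimation of smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Our main contribution is the range $p>n\delta$. There the labels cannot improve the rate at which the predictions estimate the whole coefficient vector, yet they still correct any single coefficient. The size of the remaining error comes from a competition between smoothing bias and dimension.

The estimator is a Taylor correction computed on independent folds, in the tradition of Nemirovski (2000), Robins et al. (2008) and Koltchinskii and Li (2023). It needs a different bandwidth at each order, and it discards the orders that the labels cannot support.

For the lower bound, the usual second-moment argument with a hidden direction (Ingster, Tsybakov and Verzelen, 2010) does not apply directly, because the presence of that direction can be detectable under both hypotheses. We reveal the part of the data responsible for this and control the resulting posterior by hypercontractivity.

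Section 2 describes the model and the estimator. Section 3 states the minimax rate and its consequences, and Section 4 concludes. The proofs are in the appendix.

## 2 Model and estimator

We observe $n$ labeled copies of $(X,Y,\hat Y)$ and $N\ge n$ unlabeled copies of $(X,\hat Y)$, all independent. The first coordinate of $X\in\mathbb R^p$ is an intercept. For a fixed $\tau\in(0,1)$, put

$$
g(\beta)=\mathbb E[X\{\mathbb I(Y\le X^\top\beta)-\tau\}],
$$

and define $g_{\hat Y}$ in the same way from $\hat Y$. The population quantile regression coefficient $\beta_0$ solves $g(\beta_0)=0$, whether or not the conditional quantile is linear. The target is $\theta=a^\top\beta_0$ for a given unit vector $a$.

The score uses an outcome only through its position relative to a threshold. We therefore measure the quality of the predictions by

$$
\delta(X)=\sup_t\mathbb P\{\mathbb I(Y\le t)\ne\mathbb I(\hat Y\le t)\mid X\}.
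$$

Let $\delta\in[1/n,1]$ bound the $L^2$ norm of $\delta(X)$. Let $s\ge1$ be the smoothness of the conditional densities and $L$ the constant in the assumptions of Section 3, and put $m=\lceil s\rceil$. Define

$$
\sigma=\sqrt{\frac\delta n},\qquad
\kappa=\max\Big\{1,\sqrt{\frac p{n\delta}}\Big\},\qquad
r_0=\min\{\delta,\sigma\sqrt p\},\qquad
r=r_0+\sqrt{\frac pN}.
$$

Here $\sigma$ is the labeled noise in one coordinate of the debiased score, and $r$ is the error of our pilot estimate of the whole vector. Note that $\sigma\le\delta$ and $\sigma\sqrt p=\kappa r_0$. For integers $j\ge0$, set

$$
A_j=\min\{\delta,\sigma\kappa^j\},\qquad E_j=r_0^{\,j}A_j^{\,1-j/(s+1)}.
$$

In particular $E_0=\sigma$. The rate of interest is

$$
R=\max\{N^{-1/2},\ r^{s+1},\ E_0,\dots,E_m\}.\tag{2.1}
$$

The estimator distinguishes **Case I**, $\delta>r$, from **Case II**, $\delta\le r$. Case II includes all $p\ge n\delta$. Both samples are divided into equal folds, whose number depends only on $s$.

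### 2.1 Pilot estimates

Divide the first fold into batches of one labeled and $\lfloor N/n\rfloor$ unlabeled observations. Let $\xi_l(\beta)$ be the average of $X\{\mathbb I(\hat Y\le X^\top\beta)-\tau\}$ over the unlabeled part of batch $l$. In Case I, add the labeled term $X\{\mathbb I(Y\le X^\top\beta)-\mathbb I(\hat Y\le X^\top\beta)\}$.

Starting from zero, run stochastic gradient descent with gradients $\xi_l$ and step sizes $2/\{\lambda_0(l+l_0)\}$, projecting onto the ball of radius $L$. The constants $\lambda_0,l_0$ are given in the proof of Lemma B.2. The last iterate is $\tilde\beta$.

On the second fold, let $\hat H$ be the labeled average of

$$
XX^\top\,\mathbb I(|Y-X^\top\tilde\beta|\le r^{1/4})/(2r^{1/4})
$$

in Case I. In Case II, use the unlabeled average with $\hat Y$ in place of $Y$.

### 2.2 Higher-order debiasing

Take a smooth kernel $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Put $\mathcal K(u)=\int_{-\infty}^uK$ and

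$$
\psi_h(\beta;y,x)=[\mathcal K\{(x^\top\beta-y)/h\}-\tau]x.
$$

For $0\le k\le m$, consider the $k$-linear maps

$$
U_k=\nabla^kg_{\hat Y}(\tilde\beta)/k!,\qquad V_k=\nabla^k(g-g_{\hat Y})(\tilde\beta)/k!.
$$

On any remaining fold, estimate $U_k$ by the unlabeled average $\hat U_k(h)$ of $\nabla^k\psi_h(\tilde\beta;\hat Y,X)/k!$. Estimate $V_k$ by the labeled average $\hat V_k(h)$ of $\nabla^k\{\psi_h(\tilde\beta;Y,X)-\psi_h(\tilde\beta;\hat Y,X)\}/k!$. Thus $\hat U_0+\hat V_0$ is the smoothed SD score with identity weight.

In Case I put $(G_k,D_k)=(U_k+V_k,0)$, and in Case II put $(G_k,D_k)=(U_k,V_k)$. In both cases, subtract $\hat H$ from $G_1$. Define $\hat G_k(h)$ and $\hat D_k(h)$ correspondingly. The Newton recursion for the Taylor polynomial of $g$, with the Hessian fixed at $\hat H$, is

$$
\Delta_0=0,\qquad \Delta_{l+1}=-\hat H^{-1}\sum_{k=0}^m(G_k+D_k)[\Delta_l,\dots,\Delta_l].\tag{2.2}
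$$

By multilinearity, $\Delta_{4m}$ is a sum over ordered rooted trees with at most $4m$ levels. Each node has at most $m$ children and is marked $G$ or $D$; only $G$ occurs in Case I. A node marked $M$ whose children have values $v_1,\dots,v_k$ has value $-\hat H^{-1}M_k[v_1,\dots,v_k]$. The value of a tree is that of its root.

A tree with $e$ nodes marked $D$ has *order* $j=\max(e-1,0)$. We retain it if $j\le m$ and $\sigma\kappa^j\le\delta$. We estimate a retained tree using a different fold at each node and the bandwidth

$$
h_j=\max\{r,A_j^{1/(s+1)}\}.
$$

Different trees may share folds. The estimator is

$$
\hat\theta=a^\top\tilde\beta+\sum_{\text{retained trees }T}a^\top\widehat{\mathrm{val}}(T),\tag{2.3}
$$

truncated to $[-L,L]$, and set to zero if $\hat H$ is singular. For fixed $s$ it costs $O(Np^2+p^3)$ operations and involves no nonconvex optimization.

As an illustration, let $s=1$ and $p\ge n\delta$, and suppose the law of $(X,\hat Y)$ is known. One can take $\tilde\beta$ to be the root $\gamma_0$ of $g_{\hat Y}$ and $\hat H=J:=\nabla g_{\hat Y}(\gamma_0)$. The $G$ nodes then vanish, leaving

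$$
a^\top\{\gamma_0-J^{-1}\hat V_0(h_0)+J^{-1}\hat V_1(h_1)J^{-1}\hat V_0(h_1)\},\qquad h_1=\max(\delta,p^{1/4}n^{-1/2}).
$$

The last term is omitted when $p>(n\delta)^2$. The estimator starts from the fit to the predictions, as PTD does, and corrects it through the score, as SD does.

## 3 Minimax properties

### 3.1 Assumptions and the minimax rate

Let $\mathcal P$ be the set of laws satisfying the following conditions.

**Assumption 1.** $\|u^\top X\|_{\psi_2}\le L$ for every unit vector $u$.

**Assumption 2.** Almost surely, $F_{Y|X}$ and $F_{\hat Y|X}$ have $m$ derivatives bounded by $L$. Their $m$-th derivatives are Hölder with exponent $s+1-m$ and constant $L$.

**Assumption 3.** There is a root $\beta_0$ of $g$ with $\|\beta_0\|\le L$ and $H:=\mathbb E[f_{Y|X}(X^\top\beta_0)XX^\top]\succeq L^{-1}I$.

**Assumption 4.** $\mathbb E[\delta(X)^2]\le\delta^2$.

For $s=1$, Assumption 2 corresponds to Assumptions 2 and 8 of Takeishi, Ding and He (2026). No smoothness in $x$ is required. Assumption 4 holds if $\mathbb P(Y\ne\hat Y\mid X)\le\delta$, and also if $|Y-\hat Y|\le\delta/(2L)$. It is vacuous for $\delta=1$.

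Define the minimax error by

$$
\varepsilon^*=\inf\Big\{\varepsilon:\ \inf_{\check\theta}\sup_{P\in\mathcal P}\mathbb P(|\check\theta-\theta|>\varepsilon)\le\tfrac14\Big\},
$$

where $\check\theta$ ranges over all estimators. Throughout, $n\ge n_0(s)$ and $L\ge L_0(s,\tau)$. Unless stated otherwise, constants depend only on $s,L,\tau$ and the kernel.

**Theorem 3.1.** *For $3\le p\le N$,*

$$
R/(\log N)^{s+1}\lesssim\varepsilon^*\lesssim R.
$$

*Moreover, $\varepsilon^*\asymp R$ if $R>r^{s+1}$. The same holds, with constants depending also on $\iota>0$, if $p\ge(n\delta)^{1+\iota}$ and $N\ge p/\delta^2$.*

The theorem combines the next two propositions.

**Proposition 3.2.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, in every dimension, the estimator (2.3) satisfies*

$$
\sup_{P\in\mathcal P}\mathbb P(|\hat\theta-\theta|>C_\alpha R)\le\alpha.
$$

**Proposition 3.3.** *Let $3\le p\le N$.*

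*(a) $\varepsilon^*\gtrsim\sigma+N^{-1/2}$.*

*(b) Suppose $p\ge n\delta$. For any integer $j\ge1$ and any $h\ge\delta$ with $h^{s+1}\le A_j$, we have $\varepsilon^*\gtrsim\delta^jh^{s+1-j}$, with a constant depending also on $j$.*

*(c) $\varepsilon^*\gtrsim(r_0/\log n)^{s+1}+(\sqrt{p/N}/\log N)^{s+1}$.*

*Parts (a) and (c) remain true when the conditional $\tau$-quantiles of both $Y$ and $\hat Y$ are required to be linear. So does (b) if $\delta^2\log n\le1$.*

The bounds that do not involve $N$ hold even when the law of $(X,\hat Y)$ is known. The last statement shows that the obstruction is not an artifact of misspecification.

### 3.2 The number of labels and the admissible dimension

For $p\ge n\delta$ and $j\le m$, the terms in (2.1) take the form

$$
E_j=\varepsilon_j\min\Big\{1,\frac{p^j}{(n\delta)^{j+1}}\Big\}^{\frac{s+1-j}{2(s+1)}},\qquad \varepsilon_j:=\delta^{1+js/(s+1)}.\tag{3.1}
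$$

Thus the $j$-th term remains at $\varepsilon_j$ until $n\delta$ reaches $p^{j/(j+1)}$. Put $\varepsilon_{m+1}=\delta^{s+1}$. Let $n^*(p)$ be the least $n\ge1$ for which $\varepsilon^*<\varepsilon$ with some finite $N$.

**Corollary 3.4.** *There are constants $c,C$ such that the following holds for fixed $\delta$ and $\varepsilon$, as $p\to\infty$. If $C\varepsilon_{j+1}\le\varepsilon\le c\varepsilon_j$ for some $0\le j\le m$, then*

$$
n^*(p)\asymp p^{j/(j+1)}.
$$

*One always has $n^*(p)\lesssim p$. For each $\iota>0$ there is $c_\iota>0$ such that $n^*(p)\gtrsim p^{1/(1+\iota)}$ whenever $\varepsilon\le c_\iota\delta^{s+1}$. The implied constants may depend on $\delta$ and $\varepsilon$.*

For Lipschitz densities and small $\delta$, the predictions alone give error $O(\delta)$. A number of labels independent of $p$ reduces this to order $\delta^{3/2}$. Going below that order takes $\sqrt p$ labels, and going far below $\delta^2$ takes nearly $p$. Exponents of the form $j/(j+1)$ also occur in Kong and Valiant (2018), where they come from polynomial approximation involving an unknown design covariance.

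**Corollary 3.5.** *Let $s=1$, $\delta=n^{-\lambda}$ with $\lambda\in[0,1]$, and $N\ge\max(n/\delta,p/\delta^2)$.*

*(a) If $\lambda<1/4$, then $\varepsilon^*=O(n^{-1/2})$ holds for $p=O(\sqrt n/\delta)$ and fails for $p\gg\sqrt n(\log n)^2/\delta$.*

*(b) If $1/4\le\lambda<1/3$, it holds if and only if $p=O(\delta^{-4})$.*

*(c) If $\lambda\ge1/3$, it holds for every $p$.*

The largest dimension compatible with root-$n$ estimation therefore has two jumps. It moves from about $n^{3/4}$ to $n$ at $\delta=n^{-1/4}$, and from about $n^{4/3}$ to infinity at $\delta=n^{-1/3}$.

### 3.3 Confidence intervals and unknown accuracy

By Proposition 3.2, $\hat\theta\pm C_\alpha R$ is a uniformly valid confidence interval in every regime. When the labeled noise dominates, a Wald interval is available.

**Proposition 3.6.** *Consider a sequence of laws in $\mathcal P$ with $N\ge n/\delta$, $n\delta\to\infty$ and $r^{s+1}+\sum_{j=1}^mE_j=o(\sigma)$. Replace $h_0$ by a bandwidth satisfying $r=o(h_0)$ and $h_0^{s+1}=o(\sigma)$, and compute the one-node trees from all data outside the pilot folds.*

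*Let $v^2$ be the variance of $a^\top\hat H^{-1}\{\hat U_0(h_0)+\hat V_0(h_0)\}$ given the pilots, and let $\hat v^2$ be its usual two-sample estimate. If $\sigma/v=O_p(1)$, then $(\hat\theta-\theta)/\hat v\to_dN(0,1)$.*

For point estimation, Lepski's method removes the need to know $\delta$. Split the data into $k\asymp\log\log n$ parts. For each $\delta_i=2^{-i}\ge2k/n$, take the median of the $k$ estimates, and let $I_i$ be the interval around it with the radius given by Proposition 3.2 for one part at $\alpha=1/4$.

By Hoeffding's inequality and a union bound, with probability tending to one every $I_i$ with $\delta_i\ge\delta$ contains $\theta$. Choose a point in the last nonempty intersection $I_0\cap\dots\cap I_i$. It lies in all those intervals. Since $R$ is built from maxima and minima of fixed powers, its error is $O\{(\log\log n)^CR\}$.

## 4 Conclusion

Accurate predictions change the order of the number of labels needed for quantile regression. They allow root-$n$ estimation of a coefficient with more covariates than labels, but only beyond definite thresholds of accuracy. The rate (2.1) locates these thresholds for every smoothness $s\ge1$.

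Our bounds leave a logarithmic gap when $r^{s+1}$ dominates, outside the last regime of Theorem 3.1. The lower bounds use predictions that are usually exact and occasionally wrong, so the subclass with $|Y-\hat Y|\lesssim\delta$ may admit faster rates. Finally, the number of trees grows quickly with $s$, and we have not studied the estimator numerically.

## Appendix

For a $k$-linear map $M$, write $\|M\|=\sup|u^\top M[u_1,\dots,u_k]|$, with the supremum over unit vectors. For random $M$, let $\mathrm{sd}(M)$ be the corresponding supremum of standard deviations. Vectors are the case $k=0$.

## A Proofs

### Proof of Proposition 3.2

Constants may depend on $\alpha$. Because of the truncation, we may assume that $r$ is smaller than a suitable constant. By Lemma B.2 and Markov's inequality, with probability at least $1-\alpha/2$,

$$
\|\tilde\beta-\beta_0\|\le Cr,\qquad\|\hat H-H\|\le Cr^{1/4}.
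$$

Condition on pilots with these properties. Then $\|\hat H^{-1}\|\lesssim1$.

**(i) The population recursion.** Put $\Delta^*=\beta_0-\tilde\beta$. By Assumptions 1 and 2, the Taylor polynomial $P(\Delta)=\sum_{k\le m}(U_k+V_k)[\Delta,\dots,\Delta]$ satisfies $\|P(\Delta^*)\|\lesssim r^{s+1}$.

The map in (2.2) is $\Delta\mapsto\Delta-\hat H^{-1}P(\Delta)$. It has Lipschitz constant $O(r^{1/4})$ on the ball of radius $Cr$ around $\Delta^*$, and it moves the center by $O(r^{s+1})$. It therefore preserves this ball, which contains zero, and

$$
\|\Delta_{4m}-\Delta^*\|\lesssim r^{m+1}+r^{s+1}\lesssim r^{s+1}.\tag{A.1}
$$

**(ii) Bounds for one tree.** Let $h\in[r,1]$. Put $\sigma_G=\sigma+N^{-1/2}$ in Case I and $\sigma_G=N^{-1/2}$ in Case II. In Case I we have $r_0=\sigma\sqrt p$, so $\sigma_G\sqrt p\le r\le h$ in both cases. In Case II, also put

$$
x=\delta/h+h^s\le2,\qquad y=x+\sigma\sqrt p/h.
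$$

We have $\|G_0\|\lesssim r$, since $\|g(\tilde\beta)\|\lesssim r$ and, in Case II, $\|V_0\|\lesssim\delta\le r$. Lemma B.1 then gives the following bounds, up to constants, for a node with $k$ children. Each entry is to be multiplied by $h^{1-k}$.

| Node | Norm | Bias | sd |
|---|---|---|---|
| $G$ | $1$ | $h^s$ | $\sigma_G/h$ |
| $D$ | $x$ | $h^s$ | $\sigma/h$ |

The numbers of children add up to one less than the number of nodes, so the factors $h^{1-k}$ multiply to $h$.

By independence of the folds, the mean of an estimated tree is its value at the mean maps. Replacing the maps one at a time shows that a tree $T$ of order $j$, with $e$ nodes marked $D$, satisfies

$$
\|\mathrm{val}(T)\|\lesssim hx^e,\qquad
\|\mathbb E\,\widehat{\mathrm{val}}(T)-\mathrm{val}(T)\|\lesssim h^{s+1}x^j.\tag{A.2}
$$

Lemma B.3 gives

$$
\mathrm{sd}\{\widehat{\mathrm{val}}(T)\}\lesssim
\begin{cases}\sigma_G,&e=0,\\ \sigma y^j+N^{-1/2}y^{j+1},&e=j+1.\end{cases}\tag{A.3}
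$$

**(iii) Discarded trees.** These occur only in Case II and have $e=j+1\ge2$. Apply (A.2) with $h=\max\{r,\delta^{1/(s+1)}\}$, for which $x\le2h^s$. The value is $O(h^{1+s(j+1)})$.

If $h=r$, this is $O(r^{s+1})$. Otherwise it is $O(\delta^{1+js/(s+1)})$, and there are two possibilities:

- If $j>m$, then $j\ge s+1$, and the bound is at most $\delta^{s+1}\le r^{s+1}$.
- If $j\le m$, then $\sigma\kappa^j>\delta$. Hence $\kappa>1$ and $r_0=A_j=\delta$, so the bound equals $E_j$.

**(iv) Bias of retained trees.** Take $h=h_j$. If $h=r$, the bias is $O(r^{s+1})$. Otherwise $h^{s+1}=A_j\le\delta$. If $j=0$ or $\kappa=1$, the bias is $O(A_j)=O(\sigma)$. In the remaining case, $r_0=\delta$ and $x\le2\delta/h$, so the bias is $O(\delta^jh^{s+1-j})=O(E_j)$.

**(v) Variance of retained trees.** If $e=0$ or $\sigma\sqrt p\le h$, then (A.3) is $O(\sigma+N^{-1/2})$. Otherwise $y\lesssim\sigma\sqrt p/h=\kappa r_0/h$, and so $N^{-1/2}y\lesssim\sigma$. A retained tree has $A_j=\sigma\kappa^j$. Hence (A.3) is at most a constant times

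$$
\sigma(\kappa r_0/h)^j=A_jr_0^j/h^j\le E_j.
$$

The number of trees depends only on $s$. Combining (A.1), steps (iii)–(v) and Chebyshev's inequality proves the proposition. ∎

### Proof of Proposition 3.3

We construct two mixtures, indexed by $\omega\in\{0,1\}$, whose targets differ by about $t$. Steps (i)–(iii) are common to all parts. The small constant $c_2$ is chosen first, and $c_1$ afterwards. Implied constants do not depend on them until the final value of $t$ is stated.

**(i) A family of laws.** After rotating the coordinates other than the intercept, assume that $a=(a_1,a_2,0,\dots,0)$. Let $X=(1,S,Z)$, where $S$ is a random sign, $Z\sim N(0,I_d)$ is independent of $S$, and $d=p-2$. Draw the hidden direction $\zeta$ uniformly from $\{\pm d^{-1/2}\}^d$. For $0\le\varrho\le c_1\delta$, write

$$
\mu=a^\top X,\qquad z=\zeta^\top Z,\qquad\bar z=z\,\mathbb I(|\varrho z|\le1/8).
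$$

Fix the following objects.

- $f_0$ is a smooth, compactly supported density with $F_0(0)=\tau$, equal to $f:=\min(\tau,1-\tau)/2$ on $[-1,1]$.
- $\chi$ is smooth and even, equals one on $[-1/2,1/2]$, vanishes outside $(-1,1)$, is nonincreasing on $[0,1]$, and has $|\chi'|\le3$. Thus $\chi'=\nu_--\nu_+$ for probability densities $\nu_-$ on $[-1,-1/2]$ and $\nu_+$ on $[1/2,1]$.
- $\nu$ is the equal mixture of the uniform densities on $[-1,1]$ and $[-w,w]$, for some $w\in[\delta,1]$.
- $\eta=f\delta/100$.

We will choose $t\in(0,c_2]$ and a function $B(y,S,z)$, smooth in $y$ and zero for $|y|\ge1$. Put $b_\zeta=-ft\mu\,\partial_yB/(\eta\nu)$ on $[-1,1]$. The requirements are that, for some $h\in(0,1]$,

$$
\begin{gathered}
B(\varrho z+t\mu,S,z)=1\quad\text{if }|\varrho z|\le1/8,\\
|b_\zeta|\le1,\qquad t|\partial_y^kB|\le h^{s+1-k}\quad(1\le k\le m+1).
\end{gathered}\tag{A.4}
$$

Given $X$, draw one of four types of observation.

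- Type $\circ$ has probability $\eta$. Draw $\hat Y\sim\nu$ and $Y\sim\nu(1+\omega b_\zeta)$ independently.
- Types $\pm$ have probabilities $\pi_\pm=\eta+f\varrho\max(\pm\bar z,0)$. Draw $\hat Y\sim\nu_\mp$ and $Y\sim\nu_\pm$ independently.
- In the remaining type, $Y=\hat Y$ has subdensity $f_0-\eta\nu-\pi_+\nu_--\pi_-\nu_+$.

The last subdensity is at least $f/2$ on $[-1,1]$, because $\eta\nu\le f/200$ and $\pi_+\nu_-+\pi_-\nu_+\le3(\eta+f/8)$.

In all these laws, $\hat Y\sim f_0$ independently of $X$. The unlabeled sample therefore carries no information about $(\omega,\zeta)$. Adding the four contributions gives

$$
F_{Y|X}(y)=F_0(y)-f\varrho\bar z\chi(y)-\omega ft\mu B(y,S,z).\tag{A.5}
$$

Assumption 1 is clear. Assumption 2 follows from (A.4) and the inequality $\min(h^{s+1-m},h^{s-m}|u|)\le|u|^{s+1-m}$. Finally, $\delta(X)\le3\eta+\varrho|z|$, whose $L^2$ norm is at most $\delta/2$.

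**(ii) The target.** Put $\beta^*=\omega ta+\varrho(0,0,\zeta)$. By (A.4) and (A.5), $F_{Y|X}(X^\top\beta^*)=\tau$ whenever $|\varrho z|\le1/8$. Hence

$$
\|g(\beta^*)\|\le\mathbb P(|\varrho z|>1/8)^{1/2}\le\sqrt2\,e^{-1/(256\varrho^2)}.
$$

Since $f_{Y|X}\ge f/2$ on $[-1,1]$ and $\mathbb E[XX^\top]=I$, we have $\nabla g\succeq(f/4)I$ on a fixed neighborhood of zero. For small $c_1,c_2$, strong convexity gives Assumption 3 and

$$
|\theta-\omega t|\le\|\beta_0-\beta^*\|\lesssim e^{-1/(256\varrho^2)},\tag{A.6}
$$

with equality $\beta_0=\beta^*$ when $\varrho=0$.

If $\varrho^2\log n\le c_1^2$, we instead use a *repaired* law, in which $Y=\hat Y+X^\top\beta^*$ on the event $|\varrho z|>1/8$. Both conditional quantiles are then linear, $\beta_0=\beta^*$, and Assumptions 1–4 still hold. The repair changes the law of the sample by at most $2ne^{-1/(128\varrho^2)}\le0.01$ in total variation.

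**(iii) A testing bound.** We work with the unrepaired laws. First reveal the types of all labeled observations, together with every observation not of type $\circ$. Given $\zeta$, these *first-stage* data have the same law under both hypotheses.

Let $\Lambda_\zeta$ be their likelihood ratio against the law $P_*$ obtained by setting $\varrho=0$. Given $X$, types $\pm$ contribute $(f\varrho\bar z)^2/\eta$ to the one-observation chi-squared divergence. The matched type contributes $O(\varrho^2z^2)$. Therefore

$$
\mathbb E_*\Lambda_\zeta^2\le e^{I},\qquad I=Cn\varrho^2/\delta.
$$

The posterior density of $\zeta$ relative to the uniform law is $\phi=\Lambda_\zeta/\bar\Lambda$, where $\bar\Lambda$ is the prior average of $\Lambda_\zeta$. Under the joint law of $\zeta$ and the data,

$$
\mathbb P(\Lambda_\zeta>100e^I)\le0.01,\qquad\mathbb P(\bar\Lambda<0.01)\le0.01.
$$

Truncate $\phi$ at $10^4e^I$ and spread the removed mass uniformly. The result is a probability density $\tilde\phi\le e^{I+10}$ whose expected total variation distance from $\phi$ is at most $0.02$.

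Let $\zeta,\zeta'$ be independent draws from $\tilde\phi$, and put $q=\zeta^\top\zeta'$. By Lemma B.4,

$$
\mathbb P\{|q|>2(I+10)/d+u\}\le2e^{-du^2/2}\qquad(u\ge0).\tag{A.7}
$$

With probability at least $0.99$, the number $n_\circ$ of unrevealed observations is at most $n\delta$. Their covariates are independent of the first stage, because the probability of type $\circ$ does not depend on $X$. Under $\omega=0$ their law does not involve $\zeta$. Under $\omega=1$ each has likelihood ratio $1+b_\zeta$.

Write $\Gamma(q)=\mathbb E[b_\zeta b_{\zeta'}]$, computed for one such observation under $\omega=0$. The chi-squared divergence of the $\tilde\phi$-mixture from the null law is $\mathbb E\{1+\Gamma(q)\}^{n_\circ}-1$. Suppose that every distribution of $q\in[-1,1]$ obeying (A.7) satisfies

$$
\mathbb E\exp\{n\delta|\Gamma(q)|\}\le5/4.\tag{A.8}
$$

Then the two full mixtures are at total variation distance at most $0.01+0.02+0.25$, and at most $0.3$ after repair. The two error probabilities of any test add up to at least $0.7$. Consequently, (A.8) and $|\theta-\omega t|\le t/4$ together imply $\varepsilon^*\ge t/5$.

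**(iv) The term $\sigma$.** Take $\varrho=0$, $w=h=1$, $B=\chi(y)$ and $t=c_2\sigma$. Then $|b_\zeta|\lesssim c_2\sigma/\delta\le c_2$ and $n\delta|\Gamma|\lesssim c_2^2$. Both (A.4) and (A.8) hold for small $c_2$.

**(v) Part (b).** Take

$$
\varrho=c_1\delta,\qquad w=h,\qquad t=c_2h^{s+1}(\varrho/h)^j.
$$

Then $t\le c_2\varrho$. Choose a bounded function $\varphi$ supported on $[-1,1]$ such that, for standard normal $z$,

$$
\mathbb E[z^k\varphi(z)]=0,\qquad\mathbb E[z^{j+k}\varphi(z)]=\mathbb E[z^k]\qquad(0\le k<j).
$$

A polynomial of degree below $2j$ restricted to $[-1,1]$ will do, since the relevant Gram matrix is nonsingular. Both $\varphi$ and $1-z^j\varphi$ are orthogonal to all polynomials of degree below $j$. Matching moments along a hidden direction is a device also used by Diakonikolas, Kane and Stewart (2017). Set

$$
B(y,S,z)=\varphi(z)\Big(\frac{y-t\mu}{\varrho}\Big)^j\chi(y/h)+\{1-z^j\varphi(z)\}\chi(y).
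$$

If $|z|\le1$, then $|\varrho z+t\mu|\le h/2$, and the two terms add to one at $y=\varrho z+t\mu$. If $|z|>1$ and $|\varrho z|\le1/8$, they equal zero and one there. Differentiation gives $t|\partial_y^kB|\lesssim c_2h^{s+1-k}$. Since $\nu\ge1/(4h)$ on $[-h,h]$ and $\nu\ge1/4$ on $[-1,1]$,

$$
|b_\zeta|\lesssim c_2h^{s+1}/\delta\le c_2.
$$

Thus (A.4) holds.

For fixed $(y,S)$, the Hermite expansion of $b_\zeta$ in $z$ starts at degree $j$ or higher. For standard normal variables with correlation $q$, the normalized Hermite polynomials of degree $k$ have covariance $q^k$, and those of different degrees are uncorrelated. It follows that

$$
n\delta|\Gamma(q)|\lesssim c_2^2\frac{A_j^2}{\sigma^2}|q|^j
=c_2^2\min\Big\{n\delta,\Big(\frac p{n\delta}\Big)^j\Big\}|q|^j.
$$

Here $2(I+10)/d\lesssim n\delta/p$. Put $u=\{|q|-2(I+10)/d\}_+\le1$. The minimum in the last display is at most $p^{j/(j+1)}$, which is $\sqrt p$ for $j=1$ and at most $p$ for $j\ge2$. Therefore

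$$
n\delta|\Gamma(q)|\lesssim c_2^2\{1+p^{j/(j+1)}u^j\}\lesssim c_2^2(1+du^2).
$$

By (A.7), condition (A.8) holds for small $c_2$, uniformly in small $c_1$.

Finally, $t\ge c_2c_1^j\delta^{s+1+j}$. Choosing $c_1$ small makes the bound in (A.6) at most $t/4$ for every $\delta\le1$. Since $t\asymp\delta^jh^{s+1-j}$, part (b) follows. The repair is available when $\delta^2\log n\le1$.

**(vi) The first term in (c).** If $p$ is bounded, then $r_0^{s+1}\lesssim\sigma$ and step (iv) applies. Otherwise we use an oscillating perturbation, as in deconvolution (Fan, 1991). Take $w=1$ and

$$
\varrho=\frac{c_1r_0}{\sqrt{\log n}},\quad h=\frac{\varrho}{\sqrt{2\log n}},\quad t=c_2h^{s+1},\quad
B=\cos\Big(\frac{y-\varrho z-t\mu}h\Big)\chi(y).
$$

Then $|b_\zeta|\lesssim c_2h^s/\delta\le c_2\varrho/\delta$, condition (A.4) holds, and the repair is available.

For fixed $(y,S)$, $b_\zeta$ is the real part of $ce^{i\varrho z/h}$ for some complex $c$ with $|c|\lesssim\varrho/\delta$. The Gaussian characteristic function gives

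$$
n\delta|\Gamma(q)|\lesssim\frac{n\varrho^2}\delta e^{-(1-|q|)\varrho^2/h^2}\le c_1^2\min(n,p)\,n^{-2(1-|q|)}.
$$

For large $p$ and small $c_1$, we have $2(I+10)/d\le1/4$. Splitting at $|q|=1/2$ bounds the left side of (A.8) by $e^{Cc_1^2}+2e^{Cc_1^2p-d/32}\le5/4$. Thus $\varepsilon^*\gtrsim t\asymp(r_0/\log n)^{s+1}$.

**(vii) The terms involving $N$.** Apply steps (iv) and (vi) with $\delta=1$ and $n+N$ labeled observations, and then replace $\hat Y$ by $Y$. The resulting laws belong to $\mathcal P$ for every $\delta$. Under them, our data are a function of $n+N$ copies of $(X,Y)$. Since $n+N\le2N$, this gives the remaining terms in (a) and (c). ∎

### Proof of Theorem 3.1

The upper bound is Proposition 3.2.

If $p\le n\delta$, then $E_j=r_0^j\sigma^{1-j/(s+1)}\le\max(\sigma,r_0^{s+1})$ for $j\le m$. If $p>n\delta$ and $E_j>r_0^{s+1}=\delta^{s+1}$ for some $1\le j\le m$, then $A_j>\delta^{s+1}$. Proposition 3.3(b) with $h=A_j^{1/(s+1)}$ then gives $\varepsilon^*\gtrsim E_j$.

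Together with part (a), this shows that every term of (2.1) exceeding $r^{s+1}$ is $O(\varepsilon^*)$. Part (c) gives $r^{s+1}\lesssim(\log N)^{s+1}\varepsilon^*$.

If $p\ge(n\delta)^{1+\iota}$, then $A_j=\delta$ for $j=\lceil1/\iota\rceil$. Part (b) with $h=\delta$ gives $\varepsilon^*\gtrsim\delta^{s+1}$. When $N\ge p/\delta^2$ we have $r\le2\delta$, which removes the logarithm. ∎

### Proof of Corollaries 3.4 and 3.5

For Corollary 3.4, take $n=\lceil C'p^{j/(j+1)}\rceil$ and $N$ sufficiently large. By (3.1), a large $C'$ makes $E_0,\dots,E_j$ as small as desired. The other terms of $R$ are $O(\varepsilon_{j+1})$. This gives the upper bound on $n^*(p)$.

The lower bound is trivial for $j=0$. For $j\ge1$ and $n=\lfloor p^{j/(j+1)}\rfloor$, we have $A_j=\delta$. Proposition 3.3(b) with $h=\delta^{1/(s+1)}$ gives $\varepsilon^*\gtrsim\varepsilon_j$ however large $N$ is, and smaller samples cannot do better. The last two claims follow from Theorem 3.1 with $n=\lceil C'p\rceil$ and $n=\lfloor p^{1/(1+\iota)}\rfloor$.

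For Corollary 3.5, $R$ has the order displayed in (1.1), which gives all the positive statements. The negative statement in (a) follows from Proposition 3.3(c), since $r_0^2=\min(\delta^2,\delta p/n)$.

In (b), suppose $p\delta^4\to\infty$ along a subsequence. Then $p>n$ eventually, and

$$
E_1=\min(\delta p^{1/4}n^{-1/2},\delta^{3/2})\gg n^{-1/2}\ge\delta^2.
$$

Theorem 3.1 gives $\varepsilon^*\gtrsim E_1$. ∎

### Proof of Proposition 3.6

We follow the proof of Proposition 3.2, with $\alpha$ arbitrary. In Case II, $N\ge n/\delta$ implies $\delta\le2r_0$. Hence (A.1), the discarded trees and all biases contribute

$$
O\Big(r^{s+1}+h_0^{s+1}+\sum_{j=1}^mE_j\Big)=o(\sigma).
$$

For a retained tree of order $j\ge1$, we have $E_j\ge\sigma(\sigma\sqrt p/h_j)^j$, so $\sigma\sqrt p/h_j\to0$. Also $\delta\le2\sigma\sqrt p$ and $h_j\to0$. Thus $y\to0$, and (A.3) is $o(\sigma)$.

Now consider a tree of order zero with at least two nodes. Since $r/h_0\to0$ and $\|G_1\|\lesssim r^{1/4}$, each $G$ node has $w_i=o(h_0^{1-k})$ in Lemma B.3. Every term of that lemma containing such a factor is $o(\sigma)$. The only other term arises from a tree with one $G$ node and one $D$ node. It is bounded by a constant times

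$$
N^{-1/2}y=N^{-1/2}x+\sigma\sqrt{p/N}/h_0=o(\sigma).
$$

It follows that $\hat\theta-\theta$ equals $-a^\top\hat H^{-1}(\hat U_0+\hat V_0)$, centered given the pilots, plus $o_p(\sigma)$.

The labeled summands have fourth moments $O(\delta)$, by the proof of Lemma B.1 and the boundedness of $\mathcal K$. The unlabeled summands have bounded fourth moments. The Lyapunov ratio is therefore $O_p\{(n\delta)^{-1}+N^{-1}\}$. The same moment bounds give $\hat v^2-v^2=o_p(\sigma^2)$. The conditional central limit theorem completes the proof. ∎

## B Supporting lemmas

**Lemma B.1.** *For fixed $\tilde\beta$, $0\le k\le m$ and $0<h\le1$,*

$$
\|U_k\|+\|V_k\|\lesssim1,\qquad\|V_0\|\lesssim\delta,\qquad\|V_k\|\lesssim\delta h^{-k}+h^{s+1-k}.
$$

*The biases of $\hat U_k(h)$ and $\hat V_k(h)$ have norm $O(h^{s+1-k})$, and*

$$
\mathrm{sd}\{\hat U_k(h)\}\lesssim N^{-1/2}h^{-k},\qquad\mathrm{sd}\{\hat V_k(h)\}\lesssim\sigma h^{-k}.
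$$

*Proof.* Evaluated at unit vectors, each summand is a scalar factor times a product of $k+1$ linear forms in $X$. By Assumption 1, this product has a bounded fourth moment. By the Cauchy–Schwarz inequality and Assumption 4, it suffices to bound the conditional moments of the scalar factor.

The first two bounds follow from Assumption 2 and $|F_{Y|X}-F_{\hat Y|X}|\le\delta(X)$. Taylor's theorem and the moment conditions on $K$ give

$$
\partial_t^k\,\mathbb E[\mathcal K\{(t-Y)/h\}\mid X]=\int K(u)F^{(k)}_{Y|X}(t-hu)\,du=F_{Y|X}^{(k)}(t)+O(h^{s+1-k}),
$$

and likewise for $\hat Y$. This proves the bias bounds.

The unlabeled scalar factor is $O(h^{-k})$. With $K_h=h^{-1}K(\cdot/h)$, the labeled factor is

$$
\frac1{k!}\int K_h^{(k)}(X^\top\tilde\beta-t)\{\mathbb I(Y\le t)-\mathbb I(\hat Y\le t)\}\,dt.
$$

Its conditional mean is $O\{h^{-k}\delta(X)\}$. By Minkowski's inequality, its conditional second moment is $O\{h^{-2k}\delta(X)\}$. The remaining claims follow. ∎

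**Lemma B.2.** *If $r\le1$, then $\mathbb E\|\tilde\beta-\beta_0\|^2\lesssim r^2$ and $\mathbb E\|\hat H-H\|\lesssim r^{1/4}$.*

*Proof.* The matrix $\nabla g$ is positive semidefinite, bounded and Lipschitz. By Assumption 3 it is at least $I/(2L)$ on a fixed neighborhood of $\beta_0$. Hence, for a constant $\lambda_0>0$,

$$
(\beta-\beta_0)^\top g(\beta)\ge\lambda_0\|\beta-\beta_0\|^2\qquad(\|\beta\|\le L).
$$

In both cases, $\|\mathbb E\xi_l(\beta)-g(\beta)\|\lesssim r$ and $\mathbb E\|\xi_l(\beta)-\mathbb E\xi_l(\beta)\|^2\lesssim nr^2$.

Let $x_l$ be the mean squared error of the $l$-th iterate. Projection does not increase the error. Expanding the square, taking $l_0$ to be a large constant and using $l\le n$, we obtain

$$
x_{l+1}\le\Big(1-\frac2{l+l_0}\Big)x_l+\frac{Cnr^2}{(l+l_0)^2}.
$$

Multiply by $(l+l_0)^2$ and sum over the batches, whose number is of order $n$. The final error is $O(n^{-2}+r^2)=O(r^2)$, since $r\ge\sigma\ge1/n$.

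For $M$ independent copies of a vector with uniformly sub-Gaussian linear forms, the sample second-moment matrix has expected operator-norm error $O(\sqrt{p/M}+p/M)$ (Vershynin, 2012, Remark 5.40). Apply this, given $\tilde\beta$, to $X$ times the indicator in $\hat H$. In Case I, $p/n=r_0^2/\delta\le r$. In Case II, $p/N\le r^2$. The fluctuation of $\hat H$ is therefore $O(r^{1/4})$.

Its conditional bias is $O(r^{1/4}+\|\tilde\beta-\beta_0\|)$, plus $\|V_1\|$ in Case II. There, Lemma B.1 with $h=\sqrt\delta$ gives $\|V_1\|\lesssim\sqrt\delta\le\sqrt r$. ∎

**Lemma B.3.** *Suppose the nodes of a fixed tree carry independent random multilinear maps $M_i$ into $\mathbb R^p$. Put $v_i=\mathrm{sd}(M_i)$ and $w_i=\|\mathbb EM_i\|+\sqrt p\,v_i$. The vector $\xi$ obtained by composing the maps along the tree satisfies*

$$
\mathrm{sd}(\xi)\lesssim\sum_iv_i\prod_{l\ne i}w_l,\qquad(\mathbb E\|\xi\|^2)^{1/2}\lesssim\prod_iw_i,
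$$

*with constants depending only on the tree.*

*Proof.* The first bound implies the second, because $\mathbb E\|\xi\|^2\le\|\mathbb E\xi\|^2+p\,\mathrm{sd}(\xi)^2$. We prove the first by induction; it is immediate for a single node.

Write $\xi=M[\xi_1,\dots,\xi_k]$ and $\bar M=\mathbb EM$. Then

$$
\xi-\mathbb E\xi=(M-\bar M)[\xi_1,\dots,\xi_k]+\sum_{i=1}^k\bar M[\mathbb E\xi_1,\dots,\mathbb E\xi_{i-1},\xi_i-\mathbb E\xi_i,\xi_{i+1},\dots,\xi_k].
$$

In each term, condition on everything except the centered factor. With $S_i^2=\mathbb E\|\xi_i\|^2$, independence gives

$$
\mathrm{sd}(\xi)\le\mathrm{sd}(M)\prod_iS_i+\|\bar M\|\sum_i\mathrm{sd}(\xi_i)\prod_{l\ne i}S_l.
$$

Inserting the two bounds for the subtrees finishes the induction. ∎

**Lemma B.4.** *Let $\zeta,\zeta'$ be independent, each with density $\phi\le e^{I}$ relative to the uniform law on $\{\pm d^{-1/2}\}^d$. Then*

$$
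\mathbb P(|\zeta^\top\zeta'|>2I/d+u)\le2e^{-du^2/2}\qquad(u\ge0).
$$

*Proof.* This is a form of the small-set expansion argument. The Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) states that the Fourier–Walsh coefficients satisfy

$$
\sum_Sx^{|S|}\hat\phi(S)^2\le\|\phi\|_{1+x}^2\qquad(0\le x\le1).
$$

Since $\phi$ has mean one and is bounded by $e^I$, the right side is at most $e^{2Ix}$. Expanding the exponential one coordinate at a time gives, for real $v$,

$$
\mathbb Ee^{v\zeta^\top\zeta'}=\cosh(v/d)^d\sum_S\tanh(v/d)^{|S|}\hat\phi(S)^2\le\exp\Big(\frac{v^2}{2d}+\frac{2I|v|}d\Big).
$$

Apply Markov's inequality with $v=\pm du$. ∎
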